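\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\LM}{LM}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Explicit Optimal Broadcast Repair of Multiple Partial Failures When Surviving Nodes Re-encode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is stored on $n$ wireless nodes so that any $k$ of them determine it, and $r$ nodes that have lost all or part of their data are repaired from the broadcasts of $d$ helpers. The known codes that attain the optimal storage-bandwidth trade-off for general parameters use random coefficients or a search over exponentially many rank conditions. We show that neither is needed if the surviving nodes, which overhear the broadcasts, may rewrite their own contents. The cut-set bound continues to hold under this assumption, and we meet it with equality by explicit, deterministic, polynomial-time codes. They cover all $k\le d\le n-r$, every rational point of the trade-off, arbitrary helper sets and erasure patterns, and an unlimited number of repair rounds. For full-node failures, the nodes always hold a word of one fixed interleaved Reed--Solomon code over any field of size $q\ge n$, the subpacketization at the corner points is at most $d$, and $O(k\log n)$ bits describe the current encoding. The one exception is the low-bandwidth end of the trade-off when $r\nmid k$ and $r<k<d$. There we use moving evaluation points in a field with $q>nr$ and $r\mid q-1$, and we prove that no fixed code attains the last corner. For partial failures, $q$ must also be at least the subpacketization. As an application, we determine the asymptotic capacity of the same model against an omniscient adversary who alters the transmissions of $z<k/2$ nodes in every repair round and every download, when helpers may react to one another's broadcasts.
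\end{abstract}

\section{Introduction}

Wireless access points and user devices can keep copies of popular files, so that requests are served without using the backhaul. Their memories are unreliable, and the redundancy that protects a file has to be restored again and again. It is preferable to do this over the wireless medium that the caches already share, using as little air time as possible.

Reed--Solomon (RS) codes are the simplest way to store a file on $n$ nodes so that any $k$ of them suffice to read it. They need a field with only $n$ elements, and counting the roots of a polynomial proves the reconstruction property for all $\binom nk$ sets of nodes at once. Their textbook repair procedure, however, transmits the whole file.

\textit{Regenerating codes} \cite{dimakis} reduce this cost. Each node stores $\alpha$ symbols, where $\alpha$ is called the \textit{subpacketization}, and each of $d$ helper nodes sends $\beta$ symbols during a repair. A cut-set bound gives the optimal trade-off between $\alpha$ and the \textit{repair bandwidth} $d\beta$. The trade-off was extended to the repair of $r$ nodes from common broadcasts in \cite{hu,zorgui}. Mital, Kralevska, Ling and G\"und\"uz \cite{mital} extended it further to nodes that keep a fraction $\rho$ of their data. They also raised the problem studied here, which is to construct codes with low overhead that attain the whole trade-off.

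Our starting point is a feature of their wireless model that their information flow graph does not use. Every node receives every transmission, but only the nodes under repair act on what they receive. We let the other nodes act on it as well, by rewriting their own memories. This costs local reading and writing but no air time, and the cut-set bound stays the same. With this freedom, polynomial evaluation codes attain the bound for all parameters.

\subsection{Exact repair, functional repair and re-encoding}

Under \textit{exact repair}, a failed node recovers the symbols that it lost. The encoding never changes, so nothing has to be recorded, but the interior of the trade-off is in general out of reach \cite{shah,tian,sasidharan}. Under \textit{functional repair}, the node may store different symbols, and the trade-off is attainable. The difficulty is that the new symbols must be in general position with respect to exponentially many sets of old ones, in every round, forever. The coding coefficients also change from round to round and must be tracked.

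Repair with \textit{re-encoding} separates the code from the encoding map. For full-node failures, outside one exceptional range, our code is fixed, as it is under exact repair. What changes is the codeword that represents the file. That codeword depends only on the last $\lceil k/r\rceil-1$ failures and a counter.

\subsection{Related work}

Exact-repair codes for a single failure are known at the minimum-bandwidth regenerating (MBR) point \cite{rashmi} and at the minimum-storage regenerating (MSR) point \cite{rashmi,yebarg}. Linear MSR codes with $d=n-1>k$ need subpacketization $\exp(\Omega(k/(n-k)))$ \cite{alrabiah}, and scalar RS codes need even more \cite{tyb}. For $1<r<k$, linear exact repair does not attain the MBR point \cite{zorgui}. Broadcast repair of partial failures was studied at minimum storage in \cite{gerami}.

For functional repair, Wu \cite{wu} proved that one finite field supports an unlimited number of single repairs. Hu, Sung and Chan \cite{hu} proved the same for broadcast repair. These proofs maintain a family of rank conditions, and at constant rate both that family and the field that they require are exponentially large. The recent codes of Gao and Shum \cite{gaoshum1,gaoshum2} and of Gao and Hou \cite{gaohou} also minimize the data read by the helpers. They use all the surviving nodes or choose their own helpers, and they select coefficients by maintaining rank conditions as well. The scheme of \cite{mital} covers the trade-off when $r\mid k$ and has linear subpacketization. It draws coefficients at random, works in an extension field of degree at least $(n-r)\alpha$, and comes with a probabilistic guarantee.

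The closest explicit constructions are those of Hollmann and Poh \cite{hollmannpoh} and Hollmann \cite{hollmann}. They attain every corner point over a field of linear size, without re-encoding, for $r=1$, $\rho=0$ and $k=d=n-1$. We know of no earlier deterministic polynomial-time construction that attains the trade-off for all $(n,k,d)$, even for $r=1$. Table~\ref{tab:compare} summarizes these results.

\begin{table}[t]
\caption{Functional-repair constructions on the cut-set bound. Field sizes are sufficient sizes at constant rate and $\rho=0$.}
\label{tab:compare}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Ref. & Parameters & Helpers & Field size & Coefficients & Surviving nodes\\ \hline
\cite{wu,hu} & $\rho=0$ & any & exponential & search & unchanged\\ \hline
\cite{hollmannpoh,hollmann} & $r=1$, $\rho=0$, $k=d=n-1$ & all & linear & explicit & unchanged\\ \hline
\cite{gaoshum2} & $r=1$, $\rho=0$ & chosen & exponential & search & unchanged\\ \hline
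\cite{gaohou} & $r\le k$, $\rho=0$, MSR point & chosen & exponential & search & unchanged\\ \hline
\cite{mital} & $r\mid k$ & any & exponential & random & unchanged\\ \hline
Theorem~\ref{thm:main} & all & any & $n$ (regular points) & explicit & re-encode\\ \hline
\end{tabular}
\end{table}

Several of our ingredients have precedents. All parties modify their shares in proactive secret sharing \cite{herzberg}, for a different purpose. The sparse polynomials and multiplicative cosets that we use at the last corner come from the locally recoverable codes of Tamo and Barg \cite{tamobarg}. Dividing a memory into a maximum distance separable part and a regenerating part follows the treatment of clustered storage in \cite{prakash}. Our method for exposing corrupt helpers is a form of dispute control \cite{hirt,liang}.

\subsection{Our contributions}
\begin{enumerate}
\item When all nodes overhear the repair and may re-encode, we give explicit codes that meet the cut-set bound for all $(n,k,d,r)$, all rational $\rho$ and all rational operating points, including the case $r\nmid k$. They never fail, for any sequence of failures and helper sets (Theorems~\ref{thm:bound} and~\ref{thm:main}).
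\item For full-node failures, outside an exceptional range that is empty when $r\mid k$, the stored word always belongs to one interleaved RS code over any field with $q\ge n$. Coding vectors are replaced by a record of $O(k\log n)$ bits.
\item We show that both qualifications are needed for a fixed code. Without re-encoding, a fixed code forces exact repair, and so does dependence on only a bounded stretch of the history. With re-encoding, no fixed code attains the exceptional corner (Theorem~\ref{thm:limits}).
\item We determine the asymptotic capacity of our model against an omniscient adversary who may attack different nodes in each round (Theorem~\ref{thm:adv}). For single full-node failures and $\alpha>(d-k+1)\beta>0$, it exceeds the upper bound of Pawar, El Rouayheb and Ramchandran \cite{pawar} for conventional repair.
\end{enumerate}
We do not solve the construction problem for systems in which the surviving nodes must remain unchanged.

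Section~\ref{sec:model} describes the model, and Section~\ref{sec:tradeoff} states the theorems. Section~\ref{sec:code} builds the codes, Section~\ref{sec:disc} discusses their costs, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

Let $r\ge1$ and $1\le k\le d\le n-r$. A file of $M$ symbols from $\F$ is stored on nodes $1,\dots,n$, each of which holds $\alpha$ symbols. Let $0\le\rho\le1$ be such that $\alpha_1=\rho\alpha$ is an integer. Table~\ref{tab:notation} lists the notation.

Repair proceeds in rounds. The \textit{event} of a round specifies $r$ \textit{faulty} nodes, the positions of the $\alpha-\alpha_1$ symbols erased in each of them, and $d$ \textit{helpers} among the other nodes. Nodes that are not faulty are called \textit{complete}. Events are arbitrary and are not chosen by the scheme. The sequence of events so far is the \textit{history}. As is usual for functional repair, it is public, and its description is not counted in $\alpha$ or $\beta$. We will bound the part of it that our codes need.

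In a round, each helper broadcasts $\beta$ symbols, following a schedule determined by the history. All $n$ nodes receive them without error. A symbol may depend on the content of its sender, the history, and the symbols broadcast earlier in the round. At the end of the round, \emph{every} node replaces its content by a function of its surviving content, the history, and the $d\beta$ symbols of that round. A scheme must have the \textit{reconstruction property}: after every finite history, a data collector (DC) that reads any $k$ nodes recovers the file without error.

\begin{definition}
A scheme is \emph{passive} if complete nodes keep their contents and the symbols of each helper depend only on its content and the history.
\end{definition}

Passive schemes are the ones considered in \cite{dimakis,hu,mital}. The next definition names two ways in which a scheme can be simple.

\begin{definition}
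A scheme has a \emph{fixed code} if the set of $n$-tuples of node contents, as the file varies, is the same after every history. It has \emph{window} $W$ and \emph{period} $\Lambda$ if, after $\tau\ge W$ rounds, the map from the file to the node contents depends only on $\tau\bmod\Lambda$ and the last $W$ events.
\end{definition}

\begin{table}[t]
\caption{Notation.}
\label{tab:notation}
\centering
\begin{tabular}{|l|l|}
\hline
$n,\ k$ & Number of nodes; number of nodes read by a DC\\
$r,\ d$ & Numbers of faulty nodes and of helpers in a round\\
$M,\ \alpha,\ \beta$ & Symbols in the file, in a node, and sent by a helper\\
$\rho$ & Fraction of a faulty node that survives, $\alpha_1=\rho\alpha$\\
$D,\ L$ & $d-k$ and $\lceil k/r\rceil$\\
$a_t,\ b_t,\ B_t$ & Values of $\alpha$, $\beta$, $M$ at corner $t$ when $\rho=0$\\
$\tau$ & Number of completed rounds\\
\hline
\end{tabular}
\end{table}

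\subsection{Adversarial transmissions}

Theorem~\ref{thm:adv} concerns the following extension. An adversary knows the file and all node contents. In each round it may replace the symbols of up to $z$ helpers by symbols of its choice. All nodes, including those helpers, then proceed with the altered symbols. It may also alter the contents that up to $z$ of the $k$ nodes deliver to a DC. The attacked nodes may change from round to round, and the history remains public and correct. A scheme is \textit{$z$-resilient} if the DC always recovers the file.

\section{Storage-Bandwidth Trade-off with Re-encoding}\label{sec:tradeoff}

Let $L=\lceil k/r\rceil$ and $D=d-k$. For $0\le t\le L$, put $u_t=\max\{k-tr,0\}$ and
\begin{align}
\ell_t(a,\beta)&=u_t\,a+\beta\sum_{j=0}^{t-1}(d-u_t-jr),\\
C_{k,d}(\alpha,\beta)&=k\rho\alpha+\min_{0\le t\le L}\ell_t\big((1-\rho)\alpha,\beta\big).
\end{align}

\begin{theorem}\label{thm:bound}
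Every scheme satisfies $M\le C_{k,d}(\alpha,\beta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}. This is the usual cut argument, which re-encoding does not affect.
\end{proof}

To describe the corners of the bound, define for $1\le t\le L$
\begin{equation}
b_t=\min\{r,\,k-(t-1)r\},\qquad a_t=D+t\,b_t,\qquad B_t=\ell_t(a_t,b_t).
\end{equation}
Since $tb_t\le k$, we have $a_t\le d$. From $u_{t-1}-u_t=b_t$ and $u_{t-1}=k-(t-1)r$ we obtain
\begin{equation}\label{eq:diff}
\ell_t(a,\beta)-\ell_{t-1}(a,\beta)=a_t\beta-b_ta .
\end{equation}
The ratios $a_t/b_t=D/b_t+t$ increase strictly with $t$, so they are the values of $a/\beta$ at which $\min_t\ell_t$ changes slope. We say that $(\alpha,\beta)$ is at \textit{corner $t$} if $((1-\rho)\alpha,\beta)$ is a positive integer multiple of $(a_t,b_t)$.

\begin{remark}
For $\rho=0$, the function $C_{k,d}$ is the capacity of passive schemes \cite{hu,zorgui}, and corners $1$ and $L$ are the MSR and MBR points. If also $r=1$, it equals $\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}$ \cite{dimakis}. For $r\mid k$, corner $t$ is the point with index $\bar j=k/r-t+1$ in \cite{mital}.
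\end{remark}

We call an operating point \textit{exceptional} if
\begin{equation}
r\nmid k,\qquad r<k<d,\qquad (1-\rho)\alpha\,r>a_{L-1}\,\beta>0,
\end{equation}
and \textit{regular} otherwise. Only corner $L$ can be exceptional. All points are regular if $r\mid k$, if $k\le r$, or if $k=d$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$, $\beta\ge0$ and $\rho\alpha$ be integers. There is an integer $\xi$ with $1\le\xi\le dr$, equal to $1$ at the corners, and an explicit deterministic linear scheme with re-encoding that has storage $\xi\alpha$, bandwidth $\xi\beta$ per helper, and file size
\[
M=C_{k,d}(\xi\alpha,\xi\beta).
\]
The field must satisfy $q\ge\xi\alpha$ if $\rho>0$, together with the condition stated below. Let $\Lambda=\lcm(1,\dots,L)$.
\begin{enumerate}
\item At a regular point, the condition is $q\ge n$. The scheme has window $L-1$ and period $\Lambda$. If $\rho=0$, it has a fixed code, which is a direct sum of RS codes with common evaluation points.
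\item At an exceptional point, the condition is $q>nr$ and $r\mid q-1$. The encoding map is determined by $\tau\bmod\Lambda$, the last $L-1$ events, and $O(n)$ field elements that are updated in each round.
\end{enumerate}
The symbols sent by a helper do not depend on the other broadcasts or on the identities of the other helpers. Given the field, and a primitive $r$-th root of unity in case 2, encoding, each repair round and reconstruction take a number of field operations polynomial in $n$, $\alpha$ and $\beta$, independently of $\tau$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:code}.
\end{proof}

The next theorem explains why case 1 uses re-encoding and why case 2 is different.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item A passive scheme that has a fixed code or a finite window performs exact repair. In particular, for $r=1$ and $\rho=0$, no such scheme has $M=C_{k,d}(\alpha,\beta)$ at a corner $t$ with $1<t<k$.
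\item Let $\rho=0$, $r\nmid k$ and $r<k<d$. No scheme with a fixed code, passive or not, has $M=C_{k,d}(\alpha,\beta)$ at corner $L$.
\end{enumerate}
Both statements include nonlinear schemes.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

In our construction the broadcasts are themselves RS codewords. Errors can therefore be removed before they reach any memory, which leads to a capacity theorem.

\begin{theorem}\label{thm:adv}
Let $0\le 2z<k$. Every $z$-resilient scheme satisfies $M\le C_{k-2z,\,d-z}(\alpha,\beta)$. Conversely, each scheme given by Theorem~\ref{thm:main} for $(n,k-2z,d-z,r,\rho)$ yields a $z$-resilient scheme for $(n,k,d,r,\rho)$ with the same field, storage and file size, in which each helper sends $zd$ additional symbols that depend on earlier broadcasts. Consequently, the supremum of $M/N$ over all $N\ge1$, all finite fields, and all $z$-resilient schemes with parameters $(N\alpha,N\beta)$ equals $C_{k-2z,\,d-z}(\alpha,\beta)$.
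\end{theorem}
\begin{proof}
See Appendix~\ref{app:adv}.
\end{proof}

\begin{remark}
For $r=1$ and $\rho=0$, this capacity is $\sum_{i=0}^{k-2z-1}\min\{\alpha,(d-z-i)\beta\}$. The upper bound of \cite{pawar} for passive schemes is the same sum with $d-2z$ in place of $d-z$. It is strictly smaller whenever $z\ge1$ and $\alpha>(d-k+1)\beta>0$. The adversary in \cite{pawar} controls $z$ nodes in total and may also corrupt their memories. Our scheme withstands this as well, provided that all nodes hear the same broadcasts, because a corrupt memory affects other nodes only through what its owner transmits.
\end{remark}

\section{Code Construction}\label{sec:code}

We first construct a code for each corner with $\rho=0$. We then combine corners, and finally allow partial failures. We write $\F[x]_{<m}$ for the space of polynomials of degree less than $m$, which is $\{0\}$ if $m\le0$.

\subsection{Polynomial view}

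The file is represented by a vector $v(x)$ of polynomials of degree less than $k$, and node $i$ stores $v(x_i)$ for its evaluation point $x_i$. The broadcasts make some of the file symbols known to everyone. Each complete node subtracts their contribution. After a change of coordinates that every node can apply locally, the remaining vector has degree less than $k-r$. It can then be multiplied by a polynomial of degree $r$ that vanishes at the points of the faulty nodes. The faulty nodes know their share of this product, because it is zero. Finally, every node adds the revealed symbols back in new positions.

For example, let $k=d=3$, $r=1$, $\alpha=2$, $\beta=1$ and $M=5$, with any $n$ such that $4\le n\le q$. If node $h$ failed most recently, node $i$ stores the values at $x_i$ of
\[
F_0=m_1+(x-x_h)(m_2+m_3x),\qquad F_1=m_4+m_5x .
\]
When node $f$ fails, any three helpers broadcast their values of $F_0$. This reveals $m_1,m_2,m_3$. Every node now switches to the values of
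\[
F_0'=m_1+(x-x_f)(m_4+m_5x),\qquad F_1'=m_2+m_3x .
\]
A complete node can do so because it knows $F_1(x_i)$, and node $f$ does not need $F_1(x_f)$. The state has the same form as before, with two pairs of symbols exchanged. Exact repair allows only $M\le 14/3$ at these values of $\alpha$ and $\beta$, by the inequality $3M\le4\alpha+6\beta$ of \cite{tian}.

\subsection{Broadcast and transfer maps}

Fix a corner $t$, and write $a=a_t$, $b=b_t$ and $\kappa=k-b$. Call an exponent $e\ge0$ \textit{permitted} if $(e-\kappa)\bmod r<b$. Call a polynomial \textit{sparse} if only permitted exponents occur in it. If $b=r$, every polynomial is sparse. If $b<r$, then $\kappa=(t-1)r$ and $u_t=0$. In both cases, exactly $u_t+tb$ exponents below $k$ are permitted.

Let $V\subset\F[x]^a$ consist of the vectors
\[
v=(F_0,F_1,\dots,F_{t-1},G),
\]
where $F_m\in(\F[x]_{<k-mr})^b$ and $G$ is a list of $D$ sparse polynomials of degree less than $k$. Then
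\begin{equation}\label{eq:dim}
\dim V=b\sum_{m=0}^{t-1}(k-mr)+D(u_t+tb)=\ell_t(a,b)=B_t .
\end{equation}
Write $F_0=(g_0,\dots,g_{b-1})$ and $G=(g_b,\dots,g_{D+b-1})$, and set $g_j=0$ for $j\ge D+b$.

The \textit{transfer map} $\Psi:\F[x]^a\to\F[x]^a$ is
\begin{equation}\label{eq:psi}
\Psi v=\big(F_1,\dots,F_{t-1},0,(S_b,\dots,S_{D+b-1})\big),\qquad S_j=\sum_{m\ge0}x^{mr}g_{j+mr},
\end{equation}
where $0$ is a block of $b$ zeros.

To define the broadcast, choose distinct $\theta_0,\dots,\theta_{r-1}\in\F$ and extend them by $\theta_{j+r}=\theta_j$. For $0\le l<b$, let
\[
\lambda_l(y)=\prod_{j=D+l+1}^{D+b-1}(y-\theta_j),
\]
which is monic of degree $b-1-l$. Define linear functionals on $\F[y]_{<b}$ by
\[
\delta_j(\lambda)=
\begin{cases}
\lambda[\theta_j,\theta_{j+1},\dots,\theta_{b-1}], & 0\le j<b,\\
\lambda(\theta_j), & j\ge b,
\end{cases}
\]
where the brackets denote a divided difference. The \textit{broadcast map} $\Phi:\F[x]^a\to\F[x]^b$ is
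\begin{equation}\label{eq:phi}
\Phi v=(p_0,\dots,p_{b-1}),\qquad p_l=\sum_{j=l}^{l+D}\delta_j(\lambda_l)\,x^{j-l}g_j .
\end{equation}
Both maps are given by matrices $\Phi(x)$ and $\Psi(x)$ with polynomial entries. Hence they commute with multiplication by a polynomial, and a node that knows $v(x_i)$ can compute $(\Phi v)(x_i)$ and $(\Psi v)(x_i)$.

At the exceptional corner, call a polynomial \textit{admissible} if it has the form $x^r-c$ with $c\in\F$. At any other corner, call every monic polynomial of degree $r$ admissible. In particular, $x^r$ is always admissible.

\begin{lemma}\label{lem:core}
Let $v\in V$.
\begin{enumerate}
\item Every entry of $\Phi v$ has degree less than $d$.
\item If $\Phi v=0$ and $\pi$ is admissible, then $\pi\Psi v\in V$.
\item If $\Phi v=0$ and $\Psi v=0$, then $v=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

\subsection{A basis made of chains}

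We now choose coordinates in which every broadcast reveals individual file symbols. This is what allows the encoding to forget old failures. The basis is similar to a Jordan basis of a nilpotent map, with the further property that the first vectors of the chains do not depend on the failures.

\begin{lemma}\label{lem:chain}
There are disjoint sets $\mathcal W_0,\dots,\mathcal W_{L-1}\subset V$, computable by Gaussian elimination, with the following properties. Let $\pi_1,\dots,\pi_{L-1}$ be any admissible polynomials, and let $\Pi_i=\pi_1\cdots\pi_i$, with $\Pi_0=1$.
\begin{enumerate}
\item The vectors $\Pi_i\Psi^iw$, for $0\le i\le j<L$ and $w\in\mathcal W_j$, form a basis of $V$.
\item $\Phi(\Pi_i\Psi^iw)=0$ if $w\in\mathcal W_j$ and $i<j$.
\item The vectors $\Phi(\Pi_j\Psi^jw)$, for $0\le j<L$ and $w\in\mathcal W_j$, are linearly independent over $\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
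Define the $\F$-spaces
\[
U_j=\{v\in V:\ \Phi\Psi^iv=0\text{ for }0\le i<j\},\qquad P_j=\Phi\Psi^jU_j .
\]
Then $V=U_0\supseteq U_1\supseteq\cdots$, and $\Phi\Psi^j$ induces an isomorphism $U_j/U_{j+1}\to P_j$. Let $v\in U_{j+1}$ and let $\pi$ be admissible. Lemma~\ref{lem:core} gives $\pi\Psi v\in V$, and $\Phi\Psi^i(\pi\Psi v)=\pi\Phi\Psi^{i+1}v$ for all $i$. Therefore
\begin{equation}\label{eq:shift}
\pi\Psi U_{j+1}\subseteq U_j,\qquad \pi P_{j+1}\subseteq P_j .
\end{equation}

We claim that $U_L=0$. Given $v\in U_L$, put $v_i=x^{ri}\Psi^iv$, so that $v_i\in U_{L-i}$ by \eqref{eq:shift}. The entries of $v_L$ are divisible by $x^{rL}$ and have degree less than $k\le rL$, so $v_L=0$. If $i<L$ and $v_{i+1}=0$, then $\Psi v_i=0$ and $\Phi v_i=0$, so $v_i=0$ by Lemma~\ref{lem:core}. Hence $v=v_0=0$.

Order the monomials of $\F[x]^b$ first by degree and then by position. Let $\LM(P)$ be the set of leading monomials of the nonzero elements of a finite-dimensional subspace $P$, so that $|\LM(P)|=\dim P$. Since $\pi$ is monic of degree $r$, we have
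\[
\LM(\pi P_{j+1})=x^r\LM(P_{j+1})\subseteq\LM(P_j),
\]
and this set does not depend on $\pi$. For each monomial in $\LM(P_j)\setminus x^r\LM(P_{j+1})$, choose one $w\in U_j$ such that $\Phi\Psi^jw$ has that leading monomial. Let $\mathcal W_j$ be the set of these vectors. They lie in $U_j\setminus U_{j+1}$, so the sets $\mathcal W_j$ are disjoint. Comparing leading monomials and dimensions shows that $\Phi\Psi^j\mathcal W_j$ is a basis of a space $Q_j$ with
\[
P_j=Q_j\oplus\pi P_{j+1}\qquad\text{for every admissible }\pi .
\]
Applying this repeatedly with $\pi_1,\pi_2,\dots$, and using $P_L=0$, gives
\begin{equation}\label{eq:split}
P_m=\bigoplus_{i=0}^{L-1-m}\Pi_iQ_{m+i},\qquad 0\le m<L .
\end{equation}

Fix $m$, and consider the vectors $\Pi_i\Psi^iw$ with $w\in\mathcal W_{m+i}$. They lie in $U_m$ by \eqref{eq:shift}, and $\Phi\Psi^m$ maps them to a basis of $P_m$ by \eqref{eq:split}. Thus they give a basis of $U_m/U_{m+1}$. Taking all $m$ proves the first statement. The second follows because $U_m\subseteq\ker\Phi$ for $m\ge1$, and the third is the case $m=0$.
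\end{proof}

\subsection{Code construction at the corners with $\rho=0$ (full-node repair)}\label{sec:corner}

\subsubsection{Evaluation points}
At all times, the nodes have distinct evaluation points $x_1,\dots,x_n\in\F$. At a regular corner, these are any $n$ distinct elements, and they never change.

At the exceptional corner, fix an ordered list of $n$ cosets of the group of $r$-th roots of unity in $\F^*$. This is possible because $r\mid q-1$ and $q>nr$. Start with any $n$ distinct points. In each round, the points of the $n-r$ complete nodes miss at least one listed coset. The faulty nodes take the $r$ elements of the first such coset, in a fixed order, as their new points. Complete nodes keep their points.

In both cases, let $\pi_\tau=\prod_f(x-x_f)$, where $f$ runs over the faulty nodes of round $\tau$ and $x_f$ is the point of $f$ after that round. This polynomial is admissible. For $\tau\le0$, set $\pi_\tau=x^r$. Write
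\[
\Pi_{\tau,i}=\pi_\tau\pi_{\tau-1}\cdots\pi_{\tau-i+1},\qquad \Pi_{\tau,0}=1 .
\]

\subsubsection{Encoding}
For each $w\in\mathcal W_j$, the file has $j+1$ symbols $m_{w,c}$, where the index $c$ is read modulo $j+1$. By Lemma~\ref{lem:chain} and \eqref{eq:dim}, the file has $B_t$ symbols in total. After $\tau\ge0$ rounds, each node stores the value at its evaluation point of
\begin{equation}\label{eq:state}
v_\tau=\sum_{j=0}^{L-1}\ \sum_{w\in\mathcal W_j}\ \sum_{i=0}^{j} m_{w,\tau-i}\,\Pi_{\tau,i}\Psi^iw .
\end{equation}
This value consists of $a$ symbols. By Lemma~\ref{lem:chain}, the map from the file to $v_\tau$ is a bijection onto $V$.

\subsubsection{Reconstruction}
All entries of $v_\tau$ have degree less than $k$. A DC interpolates them from any $k$ nodes, and reads off the file as the coordinates of $v_\tau$ in the basis of Lemma~\ref{lem:chain}.

\subsubsection{Repair scheme}
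In round $\tau+1$, each helper $h$ broadcasts the $b$ symbols $\Phi(x_h)v_\tau(x_h)$. By Lemma~\ref{lem:core}, these $d$ evaluations determine $\Phi v_\tau$. By the second part of Lemma~\ref{lem:chain}, and because $\tau-j\equiv\tau+1\pmod{j+1}$,
\[
\Phi v_\tau=\sum_j\sum_{w\in\mathcal W_j}m_{w,\tau+1}\,\Phi(\Pi_{\tau,j}\Psi^jw).
\]
By the third part of that lemma, every node can solve for all the symbols $m_{w,\tau+1}$. We say that these symbols are \textit{revealed} in the round. Every node thus knows the two vectors
\[
v^-=\sum_j\sum_{w\in\mathcal W_j}m_{w,\tau+1}\,\Pi_{\tau,j}\Psi^jw,
\qquad
v^+=\sum_j\sum_{w\in\mathcal W_j}m_{w,\tau+1}\,w .
\]
The difference $v_\tau-v^-$ consists of the terms of \eqref{eq:state} with $i<j$. The map $\pi_{\tau+1}\Psi$ sends each such term to the term of $v_{\tau+1}$ with index $i+1$. The terms of $v_{\tau+1}$ with index $0$ add up to $v^+$. Hence
\begin{equation}\label{eq:update}
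v_{\tau+1}=\pi_{\tau+1}\Psi(v_\tau-v^-)+v^+ .
\end{equation}
A complete node evaluates the right side at its own point, using its stored value of $v_\tau$. A faulty node $f$ has $\pi_{\tau+1}(x_f)=0$, so it stores $v^+(x_f)$. By induction, \eqref{eq:state} describes the system after every history.

\subsubsection{Dependence on the history}
The vector \eqref{eq:state} depends on the history only through $\tau\bmod\Lambda$ and $\pi_\tau,\dots,\pi_{\tau-L+2}$. At a regular corner, the scheme therefore has window $L-1$ and period $\Lambda$, and its code $\{(v(x_1),\dots,v(x_n)):v\in V\}$ is fixed. At such a corner $b=r$, or $D=0$, or $b=k<r$. In each case sparsity places no restriction on $V$, so the code is a direct sum of RS codes. At the exceptional corner, it suffices to record the counter, the $n$ current points, and the constant terms of the last $L-1$ polynomials $\pi_\tau$.

\subsection{MSR point with $\rho=0$}

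For $r\le k$ and $t=1$, the stored word consists of $d-k+r$ words of an $[n,k]$ RS code, and each helper sends $r$ symbols. When $r=1$, the two maps reduce to
\[
\Phi v=g_0+xg_1+\dots+x^Dg_D,\qquad \Psi v=(0,S_1,\dots,S_D),\qquad S_j=g_j+xS_{j+1}.
\]
Here the degree bound behind Lemma~\ref{lem:core} is immediate. If $\Phi v=0$, then $xS_1=-g_0$ and $xS_{j+1}=S_j-g_j$, so every $S_j$ has degree less than $k-1$.

\subsection{Points between the corners with $\rho=0$}\label{sec:between}

Let the storage and bandwidth be integers $a,\beta\ge0$. We run independent copies of the corner codes side by side. At a corner, we take copies of that corner's code and $\xi=1$. Otherwise there are three cases. By \eqref{eq:diff}, we have $B_t=\ell_t(a_t,b_t)=\ell_{t-1}(a_t,b_t)$.
\begin{itemize}
\item If $b_1a\le a_1\beta$, take $\xi=a_1$ and $a$ copies of corner $1$. The file size is $\xi\,\ell_0(a,\beta)$.
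\item If $a_t\beta\le b_ta$ and $b_{t+1}a\le a_{t+1}\beta$ for some $1\le t<L$, take $a_{t+1}\beta-b_{t+1}a$ copies of corner $t$ and $b_ta-a_t\beta$ copies of corner $t+1$. With $\xi=a_{t+1}b_t-a_tb_{t+1}$, the storage is $\xi a$ and the bandwidth is $\xi\beta$. By linearity of $\ell_t$, the file size is $\xi\,\ell_t(a,\beta)$.
\item If $a_L\beta\le b_La$, take $\xi=b_L$ and $\beta$ copies of corner $L$. The file size is $\xi\,\ell_L(a,\beta)$, since $\ell_L$ does not depend on $a$.
\end{itemize}
Unused storage and bandwidth are filled with zeros. In every case $1\le\xi\le dr$. The file size is at least $\min_t\ell_t(\xi a,\xi\beta)$, and equality holds by Theorem~\ref{thm:bound}. Copies of the exceptional corner are used only at exceptional points. All regular copies share their evaluation points, and so do all exceptional copies.

\subsection{Code construction with $\rho>0$ (partial repair)}\label{sec:partial}

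Apply Section~\ref{sec:between} with $a=(1-\rho)\alpha$, and call the result the \textit{inner scheme}. To simplify the notation, absorb $\xi$ into $\alpha$ and $\beta$. Let $\mathbf m$ be the inner file, and let $\mathbf c_i\in\F^{\alpha-\alpha_1}$ be the inner content of node $i$. We need to store $k\alpha_1$ further symbols. A faulty node never learns its old inner content, so it cannot simply fill in its erasures. We instead let the further symbols carry interference from $\mathbf m$, and remove the interference as the symbols of $\mathbf m$ are revealed.

\subsubsection{Encoding}
The further symbols are the coefficients of a vector $E\in(\F[x]_{<k})^{\alpha_1}$. Fix distinct $\eta_1,\dots,\eta_n\in\F$. Node $i$ maintains
\begin{equation}\label{eq:outer}
\mathbf y_i=E(\eta_i)+Z_i\mathbf m\in\F^{\alpha_1},
\end{equation}
where the matrix $Z_i$ is determined by the history and is initially zero. The node forms the polynomial of degree less than $\alpha$ whose $\alpha_1$ lowest coefficients are $\mathbf y_i$ and whose other coefficients are $\mathbf c_i$. It stores the values of this polynomial at $\alpha$ fixed distinct points. This is where $q\ge\alpha$ is used.

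\subsubsection{Reconstruction}
A DC obtains $(\mathbf y_i,\mathbf c_i)$ from each of $k$ nodes. It decodes $\mathbf m$ from the inner contents, subtracts $Z_i\mathbf m$ from $\mathbf y_i$, and interpolates $E$.

\subsubsection{Repair scheme}
A complete node knows both $\mathbf y_i$ and $\mathbf c_i$. A faulty node interpolates its $\alpha_1$ surviving values by a polynomial of degree less than $\alpha_1$. Interpolation is linear and fixes such polynomials. The resulting coefficient vector is therefore $\mathbf y_i+A\mathbf c_i$, where the matrix $A$ depends only on the erased positions. The node takes this vector as its new $\mathbf y_i$. Since $\mathbf c_i$ is a known linear function of $\mathbf m$, the form \eqref{eq:outer} is preserved, with a known matrix added to $Z_i$.

The inner repair is then carried out. It does not need the old inner content of any faulty node. Finally, every node subtracts from $\mathbf y_i$ the contribution of the symbols revealed in this round, which sets the corresponding columns of $Z_i$ to zero. It then stores the values that correspond to its new pair $(\mathbf y_i,\mathbf c_i)$.

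\subsubsection{Dependence on the history}
Consider an inner symbol whose term in \eqref{eq:state} has index $s\le L-1$ after round $\tau$. If $\tau>s$, it was last revealed in round $\tau-s$. Its column in each $Z_i$ therefore contains contributions only from rounds later than $\tau-s$. Each contribution depends on the erased positions in such a round, on the evaluation point that the faulty node had at its start, and on polynomials $\pi_{\tau'}$ with $\tau'>\tau-s$. At a regular point, the window is thus still $L-1$. At an exceptional point, we also record the former evaluation points of the faulty nodes of the last $L-1$ rounds. There are $(L-1)r<k$ of these.

The file size is $k\alpha_1+\min_t\ell_t(\alpha-\alpha_1,\beta)=C_{k,d}(\alpha,\beta)$. All the steps above are polynomial arithmetic or Gaussian elimination on objects of size polynomial in $n$, $\alpha$ and $\beta$. This completes the proof of Theorem~\ref{thm:main}.

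\section{Results and Discussion}\label{sec:disc}

\subsection{Subpacketization and field size}

For $\rho=0$, corner $t$ has subpacketization $a_t\le d$, which equals that of \cite{mital} when $r\mid k$. Consider $(n,k,d,r)=(27,15,17,5)$, the first parameter set simulated there. The three corners have $(\alpha,\beta,M)=(7,5,105)$, $(12,5,155)$ and $(17,5,180)$. The scheme of \cite{mital} uses extensions of its base field of degree at least $154$, $264$ and $374$, respectively. Our codes attain all three corners over $\mathbb F_{27}$.

For $r=1$ and $d=n-1$, our MSR code has subpacketization $n-k$ over any field with $q\ge n$. By Theorem~\ref{thm:limits} and \cite{alrabiah}, a passive linear scheme with a fixed code needs subpacketization exponential in $k$ when $n-k\ge2$ is constant.

\subsection{Overhead}

At a regular point with $\rho=0$, the nodes and the DC need to know the last $L-1$ faulty sets and $\tau\bmod\Lambda$. This amounts to fewer than $k$ node indices and one integer below $L!$, or $O(k\log n)$ bits. In the example above, it is ten indices and a counter modulo $6$. By comparison, unstructured coding vectors occupy $\alpha M$ field elements per node. For $\rho>0$, the erased positions of the last $L-1$ rounds add fewer than $k\alpha$ bits.

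\subsection{Input/Output cost}

To form its broadcast, a helper in a corner code with $\rho=0$ reads $d-k+b_t$ symbols and sends $b_t$. When $k=d$, it sends stored symbols without coding. The main cost of the construction is in the update, where all $n$ nodes read and rewrite their contents in every round. A node that misses the broadcasts must obtain them later or be treated as failed. The codes therefore suit systems in which air time is scarcer than local memory access. They do not compete with \cite{hollmann,gaoshum2,gaohou} in disk access.

\subsection{Computational complexity}

The sets $\mathcal W_j$ are computed once. In each round, a node derives from the recorded history one matrix with $a_t$ rows and $a_t+db_t$ columns, which implements \eqref{eq:update}. This matrix serves every copy of the corner code, and applying it takes $O(d^2r)$ field operations per copy. No rank condition on a set of nodes is ever tested, because the degree bound guarantees reconstruction.

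\section{Conclusions}\label{sec:conc}

When the nodes that overhear a repair may re-encode, explicit polynomial evaluation codes attain the whole cut-set trade-off for multiple partial failures. The codes run indefinitely over a small field and need only a short public record. Because their broadcasts are RS codewords, they also give the capacity of this model against an omniscient adversary.

An explicit polynomial-time passive scheme that meets the bound with equality for all parameters remains unknown. Theorem~\ref{thm:limits} shows that, in general, it can have neither a fixed code nor a finite window. An intermediate question is how few symbols a complete node must rewrite per round for a construction of the present kind to exist.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
Fix $0\le t\le L$ and write $u=u_t$. Let $\mathcal A_j=\{1,\dots,\min(k,u+jr)\}$ for $0\le j\le t$, so that $\mathcal A_t=\{1,\dots,k\}$. For $1\le j\le t$, we have $|\mathcal A_{j-1}|=u+(j-1)r<k$. In round $j$, let the faulty nodes be $u+(j-1)r+1,\dots,u+jr$, and choose a helper set that contains $\mathcal A_{j-1}$. Both choices are possible because $k\le d\le n-r$. Fix the erased positions arbitrarily.

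Give an observer the initial contents of $\mathcal A_0$. For each round $j$, also give it the symbols sent by the helpers outside $\mathcal A_{j-1}$, and the surviving symbols of the nodes in $\mathcal A_j\setminus\mathcal A_{j-1}$. The total number of symbols is
\[
u\alpha+(k-u)\rho\alpha+\beta\sum_{j=0}^{t-1}(d-u-jr)=k\rho\alpha+\ell_t\big((1-\rho)\alpha,\beta\big).
\]
Suppose that the observer knows the contents of $\mathcal A_{j-1}$ before round $j$. It computes the symbols sent by these nodes in the order of the schedule, and so knows every broadcast of the round. It then computes the contents of $\mathcal A_j$ after the round. By induction it learns the contents of $k$ nodes after round $t$, and hence the file. Therefore $M$ is at most the number displayed above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\begin{proof}
1) Suppose that the scheme is passive and has a fixed code. By the reconstruction property, two codewords that agree on $k$ nodes are equal. A round leaves $n-r\ge k$ nodes unchanged, so it leaves the whole codeword unchanged.

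Suppose instead that the scheme is passive and has window $W$ and period $\Lambda$. Fix a node $i$ and two histories. Since $n>r$, there is an event in which $i$ is complete. Append at least $W$ copies of this event to each history, so that the two lengths become congruent modulo $\Lambda$. The extended histories have the same encoding map, and the appended rounds do not change the content of $i$. Hence $i$ has the same content after the two original histories.

In both cases the repair is exact. Shah \textit{et al.} \cite{shah} proved that, for $r=1$, $\rho=0$ and $k\ge3$, no exact-repair code meets the cut-set bound when
\[
\Big(d-k+2-\frac{d-k+1}{d-k+2}\Big)\beta<\alpha<d\beta ;
\]
see also \cite[Theorem~II.1]{sasidharan}. Corner $t$ has $\alpha=(d-k+t)\beta$, which lies in this range for $1<t<k$.

2) Write $k=pr+s$ with $p=L-1\ge1$ and $0<s<r$. At corner $L$ we have $\alpha/\beta=D/s+p+1$. Suppose that a scheme with a fixed code has
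\begin{equation}\label{eq:tight}
M=C_{k,d}(\alpha,\beta)=\ell_p(\alpha,\beta)=s\alpha+\beta\sum_{j=0}^{p-1}(d-s-jr).
\end{equation}
Let the file be uniform. The encoding is injective, so the stored word is uniform on the code after every history. Let $h(m)$ be the entropy, to base $q$, of the contents of $m$ nodes, averaged over all sets of $m$ nodes. Then $h(0)=0$, $h(s)\le s\alpha$ and $h(k)=M$. By submodularity of entropy, $h$ is concave.

Take disjoint sets $\mathcal A$ and $\mathcal R$ of $m\le d$ and $r$ nodes. Consider a round in which $\mathcal R$ is faulty and the helpers include $\mathcal A$. The new contents of $\mathcal A\cup\mathcal R$ are determined by the old contents of $\mathcal A$ and the $(d-m)\beta$ symbols of the other helpers. The old and new words have the same distribution, so averaging over $\mathcal A$ and $\mathcal R$ gives
\begin{equation}\label{eq:step}
h(m+r)\le h(m)+(d-m)\beta .
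\end{equation}
Add $h(s)\le s\alpha$ to \eqref{eq:step} for $m=s,s+r,\dots,k-r$. By \eqref{eq:tight}, all these inequalities are equalities. In particular, $h(s)=s\alpha$ and $h(s+r)=s\alpha+(d-s)\beta$. Since $s<r<s+r$, concavity and \eqref{eq:step} with $m=0$ give
\[
s\alpha+\frac{r-s}{r}(d-s)\beta\le h(r)\le d\beta .
\]
Thus $\alpha/\beta\le(d+r-s)/r=D/r+p+1$. This contradicts $\alpha/\beta=D/s+p+1$, because $D>0$ and $s<r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

\begin{proof}
Let $k'=k-2z$ and $d'=d-z$, so that $1\le k'\le d'\le n-r$.

\textit{Converse.} Use the histories of Appendix~\ref{app:bound} with $k'$ in place of $k$. In round $j$, more than $z$ helpers lie outside $\mathcal A_{j-1}$. The adversary replaces all the symbols of a fixed set of $z$ of them by zeros, so the observer does not need these symbols. For the minimizing $t$, the final contents of nodes $1,\dots,k'$ are then a function of $C_{k',d'}(\alpha,\beta)$ symbols.

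If $M$ is larger than this number, two different files lead to the same final contents on these nodes. Let a DC read nodes $1,\dots,k$. Consider the word that agrees with the final contents for the first file on nodes $1,\dots,k'+z$, and with those for the second file on the remaining $z$ nodes. The adversary can deliver this word under either file by altering at most $z$ nodes. The DC must therefore err for one of the two files.

\textit{Achievability.} Use the scheme of Theorem~\ref{thm:main} for $(k',d')$, but let all $d$ helpers broadcast. Assume inductively that all nodes have the contents prescribed by that scheme. The correct broadcasts are then the values, at $d$ distinct points, of a list of polynomials of degree less than $d-z$. We append $z$ slots, each with $d$ symbols per helper, after which every node knows these polynomials.

All nodes keep a set $\mathcal X$ of exposed helpers, which is empty at the start of the round. Call a member of the list \textit{inconsistent} if the values received for it from the helpers outside $\mathcal X$ do not lie on a polynomial of degree less than $d-z$. In each slot, if no member is inconsistent, all helpers send zeros. Otherwise, take the first inconsistent member and the copy of a corner code to which it belongs. Every helper broadcasts its whole content for that copy, which has at most $d'$ symbols.

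These contents are values of polynomials of degree less than $k-2z$ at $d\ge k$ points, and at most $z$ of them are altered. RS decoding therefore gives every node the vector $v_\tau$ of that copy, and hence the true value of the inconsistent member at every helper. Add to $\mathcal X$ all helpers whose received value for it was wrong. At least one of them is new, by the definition of inconsistency.

Only helpers whose symbols were altered enter $\mathcal X$. If some slot finds no inconsistent member, then $\mathcal X$ no longer changes and none is found later. If every slot finds one, then $\mathcal X$ ends with $z$ elements and contains all the attacked helpers. In either case, no member is inconsistent after the last slot. For each member, the polynomial of degree less than $d-z$ through the values from outside $\mathcal X$ agrees with the true polynomial at the $d-z$ or more helpers that were not attacked. The two polynomials are thus equal. Every node performs the correct update, and the induction continues.

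A DC receives values of polynomials of degree less than $k-2z$ at $k$ points, with at most $z$ nodes altered. It decodes the inner file $\mathbf m$. If $\rho>0$, it then subtracts $Z_i\mathbf m$ in \eqref{eq:outer} and decodes $E$ in the same way.

Finally, let $\beta>0$ and let $N$ be large. Apply this construction to the parameters $(N\alpha,N\beta-zd)$. The resulting scheme has storage $\xi N\alpha$ and bandwidth $\xi(N\beta-zd)+zd\le\xi N\beta$. Its file size divided by $\xi N$ is $C_{k',d'}(\alpha,\beta-zd/N)$, which tends to $C_{k',d'}(\alpha,\beta)$. If $\beta=0$, nothing is broadcast and the additional slots are omitted.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

\begin{proof}
1) Each term of $p_l$ in \eqref{eq:phi} has degree at most $D+k-1=d-1$.

For the other two parts, we first show that, for $0\le l<b$ and $0\le j<D+b$,
\begin{equation}\label{eq:band}
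\delta_l(\lambda_l)=1,\qquad \delta_j(\lambda_l)=0\quad\text{if }j<l\text{ or }j>l+D .
\end{equation}
Any $b$ consecutive elements $\theta_j$ are distinct, because $b\le r$. For $j<b$, the functional $\delta_j$ is a divided difference of order $b-1-j$. It vanishes on polynomials of smaller degree and equals $1$ on monic polynomials of that degree. This proves \eqref{eq:band} for $j\le l$. If $j>l+D$, then $\delta_j$ is a linear combination of evaluations at points $\theta_{j'}$ with $j\le j'\le D+b-1$. All these points are roots of $\lambda_l$, which proves the rest of \eqref{eq:band}.

2) Suppose that $\Phi v=0$. By \eqref{eq:band},
\[
\sum_{j=0}^{D+b-1}\delta_j(\lambda_l)\,x^jg_j=x^lp_l=0,\qquad 0\le l<b .
\]
The polynomials $\lambda_l$ have distinct degrees and so form a basis of $\F[y]_{<b}$. Hence $\sum_jx^jg_j\,\delta_j=0$, as a polynomial in $x$ whose coefficients are functionals on $\F[y]_{<b}$. Let $\varepsilon_j$ denote evaluation at $\theta_j$. For $j\ge b$ we have $\delta_j=\varepsilon_j=\varepsilon_{j+r}$. Grouping these terms by their residue modulo $r$ gives
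\begin{equation}\label{eq:relation}
\sum_{j=0}^{b-1}x^jg_j\,\delta_j+\sum_{c=b}^{b+r-1}x^cS_c\,\varepsilon_c=0 .
\end{equation}
Here $S_c$ is defined by \eqref{eq:psi} for every $c\ge b$. It is sparse, because multiplication by $x^r$ preserves sparsity.

We claim that $S_c\in\F[x]_{<k-r}$ for $b\le c<b+r$. Fix such an index $c_0$ and a permitted exponent $e\ge k-r$. No exponent in the range $k-r\le e<\kappa$ is permitted, since $(e-\kappa)\bmod r$ would lie between $b$ and $r-1$. Thus $e\ge\kappa$. Put
\[
\nu=c_0+e-\kappa\ge b,\qquad J=\{\nu-b+1,\dots,\nu\}.
\]
The functionals $\varepsilon_j$ with $j\in J$ are linearly independent, as they are evaluations at $b$ distinct points. We examine the coefficient of $x^{\kappa+\nu}$ in \eqref{eq:relation}.

\begin{itemize}
\item Term $j$ of the first sum contributes only if $\kappa+\nu-j<k$, that is, only if $j\ge\nu-b+1$. Its contribution is a multiple of $\delta_j\in\spn\{\varepsilon_j,\dots,\varepsilon_{b-1}\}$. The first sum thus involves only those $\varepsilon_j$ with $j\in J$ and $j<b$.
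\item Term $c$ of the second sum contributes $\varepsilon_c$ times the coefficient of $x^{\kappa+\nu-c}$ in $S_c$. By sparsity, this is zero unless $(\nu-c)\bmod r<b$. In that case $\varepsilon_c=\varepsilon_{j(c)}$, where $j(c)=\nu-\big((\nu-c)\bmod r\big)\in J$. Since $j(c)\equiv c\pmod r$, different values of $c$ give different indices $j(c)$.
\end{itemize}

For $c=c_0$, we have $\nu-c_0=e-\kappa\ge0$. As $e$ is permitted, $j(c_0)$ is defined, and
\[
j(c_0)=c_0+(e-\kappa)-\big((e-\kappa)\bmod r\big)\ge c_0\ge b .
\]
So the only contribution to $\varepsilon_{j(c_0)}$ is the coefficient of $x^e$ in $S_{c_0}$. By linear independence this coefficient is zero, which proves the claim.

The identity $x^rS_{j+r}=S_j-g_j$ and the bound $\deg g_j<k$ extend the claim to all $j\ge b$ by induction. Hence every $\pi S_j$ has degree less than $k$. It is also sparse. If $b=r$, this is automatic. At the exceptional corner, it holds because $\pi=x^r-c$. In the remaining cases, $D=0$ or $k<r$, and every $S_j$ is zero. Finally, the entries of $\pi F_{m+1}$ have degree less than $k-mr$. Therefore $\pi\Psi v\in V$.

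3) If $\Psi v=0$, then $F_1,\dots,F_{t-1}$ vanish, and $g_j=S_j-x^rS_{j+r}=0$ for $j\ge b$. By \eqref{eq:band}, $p_l$ equals $g_l$ plus terms that involve only the $g_j$ with $j>l$. Thus $\Phi v=0$ gives $g_{b-1}=0,\dots,g_0=0$ in turn, and $v=0$.
\end{proof}

\end{document}
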